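\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}{Fact}

\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Rad}{\mathsf{Rad}}
\newcommand{\reg}{\mathsf{reg}}
\newcommand{\rcl}{r^{\mathsf{cl}}}
\allowdisplaybreaks

\title{Optimal Oracle-Efficient Hybrid Online Learning\\ against Clairvoyant Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online prediction with random features of unknown law and adversarial labels, when the hypothesis class $\cH$ is available only through an ERM oracle. For every $[0,1]$-valued class and every convex $L$-Lipschitz loss, we give an oracle-efficient predictor with regret $O(L(\Rad_T(\cH)+\sqrt T))$, where $\Rad_T$ is the Rademacher complexity. The bound holds against a \emph{clairvoyant} adversary, who sees all $T$ features before choosing any label, and the features need only be \emph{exchangeable}. When $\Rad_T(\cH)=O(T^q)$, it improves the $\tilde O(T^{\frac{2-q}{3-2q}})$ regret of \citet{wss24} to the optimal $O(T^q)$. It gives $O(\sqrt{dT})$ for VC dimension $d$ and $\tilde O(T^{\max\{\frac12,\frac{p-1}{p}\}})$ for fat-shattering dimension $\alpha^{-p}$. We also show that Gaussian follow-the-perturbed-leader, which is nearly optimal for binary classes when labels do not depend on future features, can suffer nearly linear regret against a clairvoyant adversary. Finally, we extend the upper bound to shifting distributions and to nearly exchangeable features.
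\end{abstract}

\section{Introduction}

In \emph{hybrid} online learning \citep{lm12}, the features come from an unknown random source and the labels are chosen by an adversary. The basic computational question is whether an empirical risk minimization (ERM) oracle suffices to attain the rates of batch learning. \citet{wss24} proved the first sublinear oracle-efficient bounds for an unknown i.i.d.\ source. \citet{bh26} then obtained a nearly optimal rate for binary classes, and \citet{vbrs26} treated smoothed features and real-valued classes.

These works assume that the adversary is \emph{non-anticipating}: a label may depend on past and present features, but not on future ones. The assumption fails if, for example, a data set is first collected and shuffled, and is then labeled by someone who can read all of it. The \emph{expected worst case regret} of \citet{whgs22} covers such cases by placing the supremum over labels inside the expectation over features. The known general bounds for it run exponential weights over a large cover of the class. In this paper we attain the optimal rate for this stronger regret with an ERM oracle.

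\paragraph{Problem formulation.} Fix a nonempty class $\cH\subset[0,1]^{\cX}$, a label set $\cY$, and a loss $\ell:[0,1]\times\cY\to\mathbb R$ that is $L$-Lipschitz in its first argument. In round $t\in[T]$, a randomized predictor $\Phi$ receives $\x_t$, outputs $\hat y_t\in[0,1]$, and then receives $y_t$. For a \emph{fixed} sequence $\x^T=(\x_1,\dots,\x_T)$, let
\[
\reg(\Phi\mid\x^T)=\sup\ \E\left[\sum_{t=1}^T\ell(\hat y_t,y_t)-\inf_{h\in\cH}\sum_{t=1}^T\ell(h(\x_t),y_t)\right].
\]
The supremum is over all strategies that choose $y_t$ from the \emph{whole} sequence $\x^T$ and all random draws made by $\Phi$ before round $t$. The \emph{clairvoyant regret} is
\begin{equation}\label{eq:regret}
\rcl_T(\cH,\Phi)=\sup_{\nu}\ \E_{\x^T\sim\nu}\big[\reg(\Phi\mid\x^T)\big],
\end{equation}
where $\nu$ ranges over the exchangeable laws on $\cX^T$. These include all i.i.d.\ laws, as well as any fixed data set in uniformly random order. The predictor knows neither $\nu$ nor the future features. Restricting (\ref{eq:regret}) to i.i.d.\ laws and non-anticipating strategies gives the hybrid regret $\tilde r_T(\cH,\Phi)$ of \citet{wss24}. Hence $\tilde r_T\le\rcl_T$.

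\subsection{Results and Techniques}

\begin{theorem}[Informal]\label{thm:informal}
Suppose that $\cH$ has Rademacher complexity $O(T^q)$, with $q\in[\frac12,1]$. For every convex Lipschitz loss, an oracle-efficient predictor attains clairvoyant regret $O(T^q)$. For every loss on $[0,1]^2$ that is Lipschitz in both arguments, convex or not, regret $O(T^q\sqrt{\log T})$ is attainable with $O(T^{1-q}\log T)$ oracle calls per round.
\end{theorem}

The main theorem of \citet{wss24} bounds $\tilde r_T$ by $O(T^{\frac{2-q}{3-2q}}\sqrt{\log T})$, using $O(\sqrt T\log T)$ calls per round. Our exponent is smaller for every $q<1$, and it is optimal (Proposition~\ref{prop:lower}). Table~\ref{tab:compare} gives the comparison with the other closest results. In related work, \citet{okk26} obtain optimal rates for adversaries that take their labels from a fixed class, \citet{oko26} gives a high-probability bound for binary classes, and \citet{ws26} construct polynomial-size stochastic covers of VC classes under exchangeable laws. We know of no earlier oracle-efficient bound on (\ref{eq:regret}) for general classes.

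\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lcccc}
\hline
 & VC dimension $d$ & Fat-shattering $\alpha^{-p}$ & Clairvoyant & Efficient\\
\hline
\citet{whgs22} & $O(\sqrt{dT}\log T)$ & $\tilde O(T^{\frac{p+1}{p+2}})$ & yes & no\\
\citet{wss24} & $\tilde O(\sqrt d\,T^{3/4})$ & $\tilde O(T^{\max\{\frac34,\frac{p+1}{p+2}\}})$ & no & yes\\
\citet{bh26} & $O(\sqrt{dT}\log^{5/2}T)$ & -- & no & yes\\
\citet{vbrs26} & $\tilde O(d\sqrt T)$ & $\tilde O(T^{\frac{2p+1}{2p+2}})$ & no & yes\\
Theorem~\ref{thm:main} & $O(\sqrt{dT})$ & $\tilde O(T^{\max\{\frac12,\frac{p-1}{p}\}})$ & yes & yes\\
\hline
\end{tabular}
\caption{Regret for an unknown i.i.d.\ source. ``Efficient'' means oracle-efficient.}
\label{tab:compare}
\end{table}

The perturbed-leader methods of \citet{bh26} and \citet{vbrs26} keep some advantages. For binary classification they are proper and use one call per round, they need no bound on the complexity of $\cH$, and the latter handles smoothed features. However, their guarantees do not extend to (\ref{eq:regret}). We exhibit a binary class of Rademacher complexity $\tilde O(T^{3/4})$ on which a clairvoyant adversary forces them to have regret $\Omega(T/\log^4T)$, with i.i.d.\ features (Proposition~\ref{prop:ftpl}).

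The difficulty is that past labels can encode future features. The adversary can thus steer a learner into a state that is unstable exactly at the features about to arrive. We respond with a \emph{cascade} of learners, each of which may \emph{decline} a round. A learner accepts a round only if it is stable at the current feature, so its regret on accepted rounds is small for every feature sequence. It retires after a fixed number of acceptances, so the adversary can send it only a limited amount of information. A leave-one-out argument and a union bound then show that a learner that never retires declines few rounds. Each level of the cascade contains so many learners that they cannot all retire. The number of rounds reaching successive levels therefore decays geometrically. Deeper levels use sparser perturbations, which makes their regrets summable and avoids a logarithmic loss.

Several ingredients are borrowed. Each learner uses the random play-out rule of \citet{cs11} and \citet{rss12}. Using the features of earlier epochs for the play-out is the idea of \citet{wss24}. Our count of unstable sample points is analogous to the empirical disagreement bound of \citet{bh26}. We turn it into a tail bound by adapting the reverse martingale arguments of \citet{whgs22} and \citet{acsz23}, and the union bound is a sample compression argument \citep{lw86}. Passing rounds through a sequence of levels is reminiscent of the linear bandit algorithm of \citet{auer02}. What is new is the combination of stability tests with bounded capacity.

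\paragraph{Shifting and nearly exchangeable features.} If the features form at most $K$ exchangeable segments, we obtain regret $O(\sqrt{KT(d+\log T)})$ for VC dimension $d$, compared with $\tilde O(T^{4/5}K^{1/5})$ in \citet{wss24}. If the law of $\x^T$ is within Kullback--Leibler divergence $D$ of an exchangeable law, the bounds of Theorem~\ref{thm:informal} grow by an additive $O(D\log T)$.

\section{Notation and Preliminaries}

Logarithms are natural. The letter $C$ denotes an absolute constant that may change from line to line. As usual, we assume that all suprema are measurable.

\paragraph{The oracle.} We use the \emph{mixed} ERM oracle of \citet{bdgr22} and \citet{wss24}. Given labeled points $(\x_i,y_i)$, points $\w_j$, signs $\epsilon_j$ and a weight $c>0$, it returns the number
\[
\inf_{h\in\cH}\Big\{\sum_i\ell(h(\x_i),y_i)+c\sum_j\epsilon_jh(\w_j)\Big\}.
\]
We never need a minimizer. A call is \emph{linear} if it has no labeled points. A linear call is, up to a known additive constant, ordinary ERM with the absolute loss and labels in $\{0,1\}$. A predictor is \emph{oracle-efficient} if it runs in time polynomial in $T$, counting each call as one step. For convex losses we assume that a subgradient can be evaluated.

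\paragraph{Predictors with memory.} Our predictors remember their earlier random draws. If one wants a rule that depends only on $(\x^t,y^{t-1})$ and fresh randomness, one can rerun the predictor from the start in every round, which multiplies the number of calls by at most $T$. The bounds are unaffected: along any label sequence, the conditional expected losses of the new rule equal the expected losses of the old one on that fixed sequence.

\section{Optimal Regret against Clairvoyant Adversaries}

\begin{definition}
For independent uniform signs $\epsilon_i$, let $\Rad_m(\cH)=\sup_{\w^m\in\cX^m}\E\sup_{h\in\cH}\sum_{i=1}^m\epsilon_ih(\w_i)$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $\cH\subset[0,1]^{\cX}$, let $\ell$ be $L$-Lipschitz in its first argument, and let $R$ satisfy
\[
\max\{\Rad_T(\cH),\sqrt T\}\le R\le T.
\]
In each of the following cases there is an oracle-efficient predictor $\Phi$, which is given $T$ and $R$, with the stated guarantee.
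\begin{itemize}
\item[(a)] If $\ell$ is convex in its first argument, then $\rcl_T(\cH,\Phi)\le CLR$, with $O((T/R)^2)$ linear calls per round.
\item[(b)] If $|\cY|\le Q$, where $Q\ge2$, then $\rcl_T(\cH,\Phi)\le CLR\sqrt{\log Q}$, with $O((T/R)\log Q)$ calls per round.
\item[(c)] If $\cY=[0,1]$ and $\ell$ is also $L$-Lipschitz in its second argument, then $\rcl_T(\cH,\Phi)\le CLR\sqrt{\log(2T/R)}$, with $O((T/R)\log(2T/R))$ calls per round.
\end{itemize}
In particular, (a) gives regret $O(L\sqrt{dT})$ for binary classes of VC dimension $d\ge1$, and $\tilde O(LT^{\max\{\frac12,\frac{p-1}p\}})$ for classes whose $\alpha$-fat-shattering dimension is $O(\alpha^{-p})$.
\end{theorem}

Throughout the proof, put $\rho=2R/\sqrt T\ge2$. We call $\xi_1,\xi_2,\dots$ \emph{$\theta$-sparse signs} if they are independent, take each of the values $\pm1$ with probability $\theta/2$, and are $0$ otherwise. We use the following standard scaling property, proved in Appendix~\ref{app:omitted}.

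\begin{fact}\label{fact:scale}
For $m\le T$ we have $\Rad_m(\cH)\le\rho\sqrt m$. Moreover, $\theta$-sparse signs satisfy $\E\sup_h\sum_{i=1}^m\xi_ih(\w_i)\le\rho\sqrt{\theta m}$ for all $\w_1,\dots,\w_m$.
\end{fact}

\subsection{A Cascade Predictor with Side-Information}\label{sec:side}

We begin with an auxiliary game of $n$ rounds, where $3n\le T$. Fix a set $\Psi$ of at most $Q$ functions $[0,1]\to\mathbb R$, each $1$-Lipschitz, where $Q\ge2$. The predictor is given side-information $\z_1,\dots,\z_{2n}\in\cX$. In round $t$ it sees $\x_t$ and chooses, possibly at random, a distribution $q_t$ on $[0,1]$. The adversary then chooses and reveals $\psi_t\in\Psi$. The adversary may be randomized, and it knows $\z^{2n}$, $\x^n$, $q_t$ and all random draws made so far. Writing $\psi(q)=\E_{v\sim q}\psi(v)$, the regret is
\[
\sum_{t=1}^n\psi_t(q_t)-\inf_{h\in\cH}\sum_{t=1}^n\psi_t(h(\x_t)).
\]

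\paragraph{Potential and instability.} Let $U:\cH\to\mathbb R$ be bounded, let $W=(\w_1,\dots,\w_N)$ be a list of features, and let $\x\in\cX$. For $\theta$-sparse signs $\xi$ and $a\in\{-1,0,1\}$, put
\begin{equation}\label{eq:V}
V_a=\sup_{h\in\cH}\Big\{U(h)+\sum_{i=1}^N\xi_ih(\w_i)+a\,h(\x)\Big\},\qquad
v=\frac{V_1-V_{-1}}2,\qquad \Delta=\frac{V_1+V_{-1}}2-V_0 .
\end{equation}
As a function of $a$, the supremum is convex, nondecreasing and $1$-Lipschitz. Hence $v,\Delta\in[0,1]$. Define the \emph{potential} and the \emph{instability at $\x$} by
\[
F_\theta(U,W)=\E V_0,\qquad \phi_\theta(\x;U,W)=\E\Delta,
\]
and let $q_\theta(\x;U,W)$ be the law of $v$. None of these depends on the order of $W$. Conditioning on the sign attached to an appended point gives
\begin{equation}\label{eq:append}
F_\theta(U,(W,\x))=F_\theta(U,W)+\theta\,\phi_\theta(\x;U,W).
\end{equation}
In particular, deleting points from $W$ never increases the potential, and $F_\theta(U,W)\ge\sup_hU(h)$.

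The instability is the price of predicting at $\x$.

\begin{lemma}[One round]\label{lem:step}
Let $\psi$ be $1$-Lipschitz, $U'(h)=U(h)-\psi(h(\x))$ and $q=q_\theta(\x;U,W)$. Then
\[
\psi(q)+F_\theta(U',W)\le F_\theta(U,W)+\phi_\theta(\x;U,W).
\]
\end{lemma}
\begin{proof}
Fix $\xi$. Since $\psi(v)-\psi(h(\x))\le\max\{v-h(\x),\,h(\x)-v\}$,
\[
\psi(v)+\sup_h\Big\{U'(h)+\sum_i\xi_ih(\w_i)\Big\}\le\max\{v+V_{-1},\,V_1-v\}=V_0+\Delta .
\]
Now take expectations over $\xi$.
\end{proof}

Whatever $U$ is, few points of a list are unstable with respect to the others. Write $W_{-i}$ for $W$ with its $i$th entry deleted.

\begin{lemma}[Leave-one-out bound]\label{lem:loo}
Let $N\le T$, $m>0$ and $\tau=\rho/\sqrt{\theta m}$. At most $m$ indices $i\in[N]$ satisfy $\phi_\theta(\w_i;U,W_{-i})>\tau$.
\end{lemma}
\begin{proof}
Let $I$ be the set of these indices; it does not depend on $\xi$. Fix $\xi$, put $G(h)=U(h)+\sum_i\xi_ih(\w_i)$, and choose $h^*$ with $G(h^*)\ge\sup_hG(h)-\varepsilon$. For every $i$,
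\[
\sup_hG(h)-\sup_h\{G(h)-\xi_ih(\w_i)\}\le\xi_ih^*(\w_i)+\varepsilon .
\]
Sum over $i\in I$, bound the right side by a supremum over $h$, let $\varepsilon\to0$, and take expectations. By (\ref{eq:append}) and Fact~\ref{fact:scale},
\[
\theta\tau|I|\le\theta\sum_{i\in I}\phi_\theta(\w_i;U,W_{-i})\le\E\sup_h\sum_{i\in I}\xi_ih(\w_i)\le\rho\sqrt{\theta|I|}.
\]
This rearranges to $|I|\le m$.
\end{proof}

\paragraph{The cascade.} A \emph{record} is a pair $\omega=(J,(\psi_s)_{s\in J})$ with $J\subset[n]$ and $\psi_s\in\Psi$. Its \emph{size} is $|J|$. Put
\[
U_t^\omega(h)=-\sum_{s\in J,\ s<t}\psi_s(h(\x_s)),\qquad Z_t=(\z_1,\dots,\z_{2n-t}).
\]
Thus one point of side-information is discarded in each round. Let $m_k=n/16^k$ for $k\ge0$. For $k\ge1$, let
\begin{equation}\label{eq:param}
\beta_k=8k+2\lceil\log Q\rceil,\quad
\theta_k=\frac{4^{-k}}{\beta_k},\quad
\tau_k=\frac{\rho}{\sqrt{\theta_km_k}}=\rho\,8^k\sqrt{\frac{\beta_k}n},\quad
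s_k=\Big\lceil\frac{24\log\beta_k}{\tau_k}\Big\rceil .
\end{equation}
The integers $k\ge1$ with $m_k\ge\max\{\beta_k,\rho\sqrt n\}$ form a possibly empty set $\{1,\dots,\kappa\}$. We call them \emph{levels}. At every level, $m_k\ge\beta_k\ge10$.

Level $k$ has $200\beta_k$ learners, each with its own record, initially empty. A learner of level $k$ is \emph{open} if its record has size less than $m_k/\beta_k$ and it has been consulted fewer than $200m_k$ times. Round $t$ proceeds as follows.
\begin{itemize}
\item[1.] Consult the open learners one at a time, in order of increasing level, until one accepts. A learner of level $k$ with record $\omega$ draws $s_k$ fresh independent copies of $\Delta$ in (\ref{eq:V}), with $(\theta,U,W,\x)=(\theta_k,U_t^\omega,Z_t,\x_t)$. It \emph{accepts} if their average is at most $2\tau_k$, and \emph{declines} otherwise.
\item[2.] If a learner accepts, play its distribution $q_t=q_{\theta_k}(\x_t;U_t^\omega,Z_t)$. After seeing $\psi_t$, add $(t,\psi_t)$ to the record of this learner only.
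\item[3.] If no learner accepts, let $q_t$ be the point mass at $0$.
\end{itemize}

\paragraph{Few rounds are unstable.} The next lemma is the only step that uses the randomness of the features. For a record $\omega$ with index set $J$, let
\[
A_k(\omega)=\#\{t\in[n]\setminus J:\ \phi_{\theta_k}(\x_t;U_t^\omega,Z_t)>\tau_k\}.
\]

\begin{lemma}\label{lem:tail}
Suppose that $(\z_1,\dots,\z_{2n},\x_1,\dots,\x_n)$ is exchangeable. For every level $k$ and every fixed record $\omega$,
\[
\Pr[A_k(\omega)\ge10m_k]\le e^{-3m_k/2}.
\]
\end{lemma}
\begin{proof}
We drop the index $k$. For $t\notin J$, let
\[
a_t=1\{\phi_\theta(\x_t;U^\omega_t,Z_t)>\tau\},\qquad b_t=1\{\phi_\theta(\z_{2n-t+1};U^\omega_t,Z_t)>\tau\}.
\]
For $t\in J$, let $a_t=b_t=0$. Put $A=\sum_ta_t$ and $B=\sum_tb_t$. Since $\omega$ is fixed, the functions $U^\omega_t$ depend on the features only through $(\x_s)_{s\in J}$.

Fix $t\notin J$. A permutation of $\z_1,\dots,\z_{2n-t+1}$ preserves the joint law of the features. It leaves $U_t^\omega$ unchanged. It also leaves $b_s$ unchanged for $s<t$, because all the permuted points belong to $Z_s$. By Lemma~\ref{lem:loo}, the average of $b_t$ over these permutations is at most $m/(2n-t+1)\le m/n$. As $2^{b_t}=1+b_t$, we get
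\[
\E\,2^{b_1+\dots+b_t}\le(1+m/n)\,\E\,2^{b_1+\dots+b_{t-1}}.
\]
This is trivially true for $t\in J$ as well. Hence $\E\,2^B\le e^m$.

To compare $A$ with $B$, let $g(a,b)=(3/2)^a2^{-b}$ and $M_t=\prod_{s=t}^ng(a_s,b_s)$, with $M_{n+1}=1$. For $t\notin J$, swap $\x_t$ with $\z_{2n-t+1}$. This preserves the joint law and exchanges $a_t$ with $b_t$. It leaves $M_{t+1}$ unchanged, since $M_{t+1}$ involves neither of the two swapped points. We have $g(a,b)+g(b,a)\le2$ for all $a,b\in\{0,1\}$. Therefore
\[
\E M_t=\E\Big[M_{t+1}\,\frac{g(a_t,b_t)+g(b_t,a_t)}2\Big]\le\E M_{t+1}.
\]
For $t\in J$ we have $M_t=M_{t+1}$. So $\E[(3/2)^A2^{-B}]=\E M_1\le1$, and the Cauchy--Schwarz inequality gives
\[
\E(3/2)^{A/2}\le\sqrt{\E[(3/2)^A2^{-B}]\cdot\E\,2^B}\le e^{m/2}.
\]
Markov's inequality finishes the proof, because $5\log(3/2)>2$.
\end{proof}

Call level $k$ \emph{bad} if some record of size less than $m_k/\beta_k$ has $A_k(\omega)\ge10m_k$. Let $\Lambda$ be the largest value of $m_k$ over the bad levels, and let $\Lambda=0$ if there are none. Note that $\Lambda$ is a function of the features alone.

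\begin{lemma}\label{lem:bad}
If the features are exchangeable, then $\E\,e^{\Lambda/4}\le2$.
\end{lemma}
\begin{proof}
Let $u=m_k/\beta_k$. By the binomial theorem,
\[
\sum_{j\le u}\binom njQ^j\le\Big(\frac{nQ}{u}\Big)^u\Big(1+\frac un\Big)^n\le(eQ16^k\beta_k)^u .
\]
Both $\log(eQ16^k)$ and $\log\beta_k$ are at most $\beta_k/2$. So there are at most $e^{u\beta_k}=e^{m_k}$ records of size less than $u$. By Lemma~\ref{lem:tail} and a union bound, level $k$ is bad with probability at most $e^{-m_k/2}$. Hence $\E e^{\Lambda/4}\le1+\sum_{k\le\kappa}e^{-m_k/4}$. This is at most $2$, since the $m_k$ are at least $10$ and have ratio $16$.
\end{proof}

\paragraph{Regret for fixed features.} For the rest of this subsection, the features and the adversary are arbitrary and fixed. The \emph{instability of a consultation} is the mean $\phi$ of the copies of $\Delta$ that it draws. It is determined before they are drawn. The following fact is a Chernoff bound; see Appendix~\ref{app:omitted}.

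\begin{fact}\label{fact:test}
Condition on everything that precedes a consultation at level $k$, and let $\phi$ be its instability. If $\phi\le\tau_k$, then $\Pr[\text{decline}]\le10^{-8}$. If $\phi>4\tau_k$, then $\phi\cdot\Pr[\text{accept}]\le\tau_k/\beta_k$.
\end{fact}

\begin{lemma}[Accepted rounds]\label{lem:accepted}
Let $J$ be the set of rounds accepted by a given learner of level $k$. Then
\[
\E\Big[\sum_{t\in J}\psi_t(q_t)-\inf_{h\in\cH}\sum_{t\in J}\psi_t(h(\x_t))\Big]\le211\,\rho\,2^{-k}\sqrt{n/\beta_k}.
\]
\end{lemma}
\begin{proof}
Let $\omega$ be the final record of the learner. Its state in round $t$ is then $U_t^\omega$. Put $\phi_t=\phi_{\theta_k}(\x_t;U^\omega_t,Z_t)$ and $P_t=F_{\theta_k}(U^\omega_t,Z_t)$ for $t\le n$, and put $P_{n+1}=\sup_hU^\omega_{n+1}(h)$. By (\ref{eq:append}), $P_{t+1}\le F_{\theta_k}(U_{t+1}^\omega,Z_t)$. So $P_{t+1}\le P_t$ for $t\notin J$, while for $t\in J$ Lemma~\ref{lem:step} gives $\psi_t(q_t)+P_{t+1}\le P_t+\phi_t$. Summing over $t$ and using Fact~\ref{fact:scale}, the quantity in brackets is always at most
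\[
P_1+\sum_{t\in J}\phi_t\le\rho\sqrt{2n\theta_k}+\sum_{t\in J}\phi_t .
\]
We have $|J|\le m_k/\beta_k+1\le2m_k/\beta_k$. Thus the terms with $\phi_t\le4\tau_k$ sum to at most $8m_k\tau_k/\beta_k$. The learner is consulted at most $201m_k$ times, so by Fact~\ref{fact:test} the other terms have expected sum at most $201m_k\tau_k/\beta_k$. Finally, (\ref{eq:param}) gives
\[
\rho\sqrt{n\theta_k}=m_k\tau_k/\beta_k=\rho\,2^{-k}\sqrt{n/\beta_k}.\qedhere
\]
\end{proof}

\begin{lemma}[Remaining rounds]\label{lem:left}
The expected number of rounds that no learner accepts is at most $C(\rho\sqrt{n\log Q}+\Lambda)$.
\end{lemma}
\begin{proof}
Call level $k$ \emph{unlucky} if one of its learners declines at least $m_k$ consultations of instability at most $\tau_k$. We take a union bound over the learner and over $\lceil m_k\rceil$ of its at most $201m_k$ consultations. By Fact~\ref{fact:test} and $m_k\ge\beta_k\ge10$, the level is unlucky with probability at most
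\[
200\beta_k\,(201e\cdot10^{-8})^{\lceil m_k\rceil}\le200m_ke^{-12m_k}\le e^{-m_k}.
\]

Let $N_k$ be the number of rounds not accepted at any of the levels $1,\dots,k$, so that $N_0=n=m_0$. We claim that if level $k$ is neither bad nor unlucky and $N_{k-1}\le11m_{k-1}$, then $N_k\le11m_k$.

At most $11m_{k-1}=176m_k$ rounds reach level $k$, so none of its learners reaches the limit on consultations. They cannot all finish with records of size at least $m_k/\beta_k$, since this would take $200m_k$ rounds. Hence some learner is open throughout, and its final record $\omega$ has size less than $m_k/\beta_k$. Every round $t$ counted by $N_k$ was offered to this learner, in state $U_t^\omega$, and was declined. Fewer than $10m_k$ of these rounds have instability above $\tau_k$, because the level is not bad. Fewer than $m_k$ have instability at most $\tau_k$, because it is not unlucky. This proves the claim.

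If no level is bad or unlucky, the claim gives $N_\kappa\le11m_\kappa$. Otherwise it gives $N_\kappa\le N_{k-1}\le176m_k$, where $k$ is the first bad or unlucky level. Therefore
\[
\E N_\kappa\le11m_\kappa+176\Lambda+176\sum_{k\le\kappa}m_ke^{-m_k},
\]
and the last sum is at most $1$. It remains to bound $m_\kappa=16m_{\kappa+1}$. By the definition of $\kappa$, either $m_{\kappa+1}<\rho\sqrt n$ or $m_{\kappa+1}<\beta_{\kappa+1}$. In the second case,
\[
m_{\kappa+1}\le\sqrt{m_{\kappa+1}\beta_{\kappa+1}}=4^{-\kappa-1}\sqrt{n\beta_{\kappa+1}}\le C\sqrt{n\log Q}.\qedhere
\]
\end{proof}

We can now state the guarantee for the auxiliary game.

\begin{theorem}\label{thm:side}
For all features and every adversary, the cascade has expected regret at most
\[
C\big(\rho\sqrt{n\log Q}+\Lambda\big).
\]
Choosing $q_t$ takes at most $C(\sqrt n/\rho)\log Q$ evaluations of a supremum of the form (\ref{eq:V}). Each sample from $q_t$ takes at most two more.
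\end{theorem}
\begin{proof}
The sets accepted by different learners are disjoint, and an infimum of a sum is at least the sum of the infima. A round that no learner accepts costs at most $1$ against any $h$. So the regret is at most the sum of the regrets of the learners on their own rounds, plus the number of remaining rounds. By Lemma~\ref{lem:accepted}, the first part has expectation at most
\[
\sum_{k\le\kappa}200\beta_k\cdot211\rho\,2^{-k}\sqrt{n/\beta_k}\le C\rho\sqrt n\sum_{k\ge1}2^{-k}\sqrt{\beta_k}\le C\rho\sqrt{n\log Q}.
\]
Lemma~\ref{lem:left} bounds the second part.

Choosing $q_t$ takes at most $600\sum_{k\le\kappa}\beta_ks_k$ evaluations. At every level, $16^k\le\sqrt n/\rho$. Together with $\log\beta_k\le\sqrt{\beta_k}$, this gives $\beta_ks_k\le25\cdot8^{-k}\beta_k\sqrt n/\rho$. Summing over $k$ gives the stated count.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: Epochs and Finite Alphabets}\label{sec:epoch}

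\paragraph{Epochs.} We first play the auxiliary game for $T$ rounds without side-information. We may assume $T\ge3$. Predict $0$ in the first two rounds and set $S_1=2$. While $S_i<T$, let
\[
n_i=\min\{\lfloor S_i/2\rfloor,\ T-S_i\},\qquad S_{i+1}=S_i+n_i.
\]
In rounds $S_i+1,\dots,S_{i+1}$, run a new cascade with side-information $\x_1,\dots,\x_{2n_i}$. Note that $3n_i\le T$. Except in the last epoch, $S_{i+1}\ge\frac43S_i$. So the number of epochs is $I=O(\log T)$, and $\sum_i\sqrt{n_i}=O(\sqrt T)$.

Let $\Lambda_i$ be the value of $\Lambda$ in epoch $i$, and let $\Gamma(\x^T)=\sum_i\Lambda_i$. We sum Theorem~\ref{thm:side} over the epochs and use $\rho\sqrt T=2R$. For every fixed $\x^T$ and every adversary,
\begin{equation}\label{eq:aux}
\E\Big[\sum_{t=1}^T\psi_t(q_t)-\inf_{h\in\cH}\sum_{t=1}^T\psi_t(h(\x_t))\Big]\le C\big(R\sqrt{\log Q}+\Gamma(\x^T)\big).
\end{equation}
Choosing $q_t$ takes $O((T/R)\log Q)$ evaluations. If $\x^T$ is exchangeable, so are the $3n_i$ features used in epoch $i$. Lemma~\ref{lem:bad} and the convexity of the exponential then give
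\begin{equation}\label{eq:gamma}
\E\,e^{\Gamma/(4I)}\le2,\qquad\text{and hence}\qquad\E\,\Gamma=O(\log T)=O(R).
\end{equation}
It remains to choose $\Psi$ in each of the three cases.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part (b).} Take $\Psi=\{\ell(\cdot,y)/L:y\in\cY\}$ and $\psi_t=\ell(\cdot,y_t)/L$. Predict a fresh sample $\hat y_t\sim q_t$. The label $y_t$ is chosen without seeing this sample, so $\E\,\ell(\hat y_t,y_t)=L\,\E\,\psi_t(q_t)$. Each supremum in (\ref{eq:V}) equals $-1/L$ times the answer to one oracle call with weight $c=L$. The claim follows from (\ref{eq:aux}) and (\ref{eq:gamma}).

\emph{Part (c).} Round each label to the nearest multiple of $1/\lceil T/R\rceil$, and apply (b) with $Q=\lceil T/R\rceil+1$. Rounding changes every loss by at most $LR/T$. It therefore changes the regret by at most $2LR$.

\emph{Part (a).} Take $\Psi=\{v\mapsto v,\ v\mapsto-v\}$. Then $Q=2$ and all calls are linear. Let $\bar y_t$ be the mean of $q_t$. Predict the average $\hat y_t$ of $\lceil(T/R)^2\rceil$ independent samples from $q_t$, so that $\E|\hat y_t-\bar y_t|\le R/T$. After seeing $y_t$, let $g_t\in[-1,1]$ be a subgradient of $\ell(\cdot,y_t)/L$ at $\hat y_t$. Draw a sign $\eta_t$ with conditional mean $g_t$, and give the cascade the function $\psi_t(v)=\eta_tv$. This is a legal move for a randomized adversary in the auxiliary game. By convexity, for every $h$,
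\begin{align*}
\frac{\ell(\hat y_t,y_t)-\ell(h(\x_t),y_t)}L&\le g_t(\hat y_t-h(\x_t))\\
&=\eta_t(\bar y_t-h(\x_t))+g_t(\hat y_t-\bar y_t)+(g_t-\eta_t)\bar y_t+(\eta_t-g_t)h(\x_t).
\end{align*}
Fix $\x^T$, sum over $t$, and take the supremum over $h$ and then the expectation. The first term is bounded by (\ref{eq:aux}). The second contributes at most $R$, and the third has mean zero.

For the fourth term, the variables $d_t=\eta_t-g_t$ are martingale differences in $[-2,2]$. Since $\x^T$ is fixed, $(d_1,\dots,d_T)\mapsto\sup_h\sum_td_th(\x_t)$ is a fixed convex function. Any mean-zero $d\in[-2,2]$ satisfies $\E f(d)\le\frac12(f(2)+f(-2))$ for convex $f$. Applying this conditionally, we replace $d_T,d_{T-1},\dots,d_1$ in turn by twice an independent uniform sign, and obtain
\[
\E\sup_h\sum_td_th(\x_t)\le2\Rad_T(\cH)\le2R.
\]
Thus $\reg(\Phi\mid\x^T)\le CL(R+\Gamma(\x^T))$, and (\ref{eq:gamma}) proves (a).

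The last assertion of the theorem follows from two known estimates. For VC dimension $d$, $\Rad_T(\cH)=O(\sqrt{dT})$ \citep[Example 5.24]{wain19}. For fat-shattering dimension $O(\alpha^{-p})$, $\Rad_T(\cH)=\tilde O(T^{\max\{\frac12,\frac{p-1}p\}})$ \citep[see][]{bdgr22}.
\end{proof}

\subsection{Lower Bounds}

The usual random-label argument shows that part (a) is optimal up to an absolute constant for every class with $\Rad_T(\cH)\ge\sqrt{T/8}$. This includes every binary class with at least two members, as one sees by repeating a point where they differ.

\begin{proposition}\label{prop:lower}
For the absolute loss and $\cY=\{0,1\}$, every class and every predictor satisfy $\rcl_T(\cH,\Phi)\ge\Rad_T(\cH)$ and $\tilde r_T(\cH,\Phi)\ge\Rad_T(\cH)/e$.
\end{proposition}

The proof is in Appendix~\ref{app:omitted}. We next show that clairvoyance defeats the best earlier method. For a binary class and binary labels, \emph{Gaussian follow-the-perturbed-leader} (FTPL) with scale $\sigma$ predicts $h_t(\x_t)$, where
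\[
h_t\in\arg\max_{h\in\cH}\sum_{s<t}(2y_s-1+\sigma G_{t,s})\,h(\x_s)
\]
and the $G_{t,s}$ are independent standard Gaussians. \citet{vbrs26} use $\sigma=1$, and \citet{bh26} use $\sigma=4\sqrt{\log T}$.

\begin{proposition}\label{prop:ftpl}
For all large $T$, there are a binary class with $\log|\cH|=O(\sqrt T\log T)$, an i.i.d.\ law for $\x^T$, and a map $\x^T\mapsto y^T\in\{0,1\}^T$ with the following property. For every $\sigma\in[1,\log T]$ and every tie-breaking rule, Gaussian FTPL has expected regret $\Omega(T/\log^4T)$ under the absolute loss.
\end{proposition}

The proof is in Appendix~\ref{app:ftpl}. On the same class, Theorem~\ref{thm:main}(b) and Massart's bound $\Rad_T(\cH)\le\sqrt{2T\log|\cH|}$ give regret $O(T^{3/4}\sqrt{\log T})$. Averaging several FTPL predictions does not help, because the loss is affine in the prediction when labels are binary.

\section{Shifting and Nearly Exchangeable Distributions}

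The bound (\ref{eq:aux}) holds for each feature sequence separately. This allows a change of measure, and it gives a single high-probability event on which all label strategies are handled.

\begin{proposition}\label{prop:kl}
Let $\Phi$ be one of the predictors of Theorem~\ref{thm:main}, and let $B$ be its regret bound.
\begin{itemize}
\item[(i)] Under any exchangeable law, $\reg(\Phi\mid\x^T)\le B+CL\log T\log(2/\delta)$ with probability at least $1-\delta$.
\item[(ii)] Let $\pi$ be any law on $\cX^T$, and let $D=\inf_\nu\mathsf{KL}(\pi\|\nu)$, where $\nu$ ranges over the exchangeable laws. Then $\E_\pi\,\reg(\Phi\mid\x^T)\le B+CL(D+1)\log T$.
\end{itemize}
\end{proposition}
\begin{proof}
Section~\ref{sec:epoch} shows that $\reg(\Phi\mid\x^T)\le B+CL\,\Gamma(\x^T)$ for every $\x^T$. Part (i) follows from (\ref{eq:gamma}) and Markov's inequality. For (ii), the Donsker--Varadhan inequality gives $\E_\pi[\Gamma/(4I)]\le\mathsf{KL}(\pi\|\nu)+\log\E_\nu e^{\Gamma/(4I)}$, and the last term is at most $\log2$.
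\end{proof}

\begin{proposition}\label{prop:shift}
In the setting of Theorem~\ref{thm:main}(a), suppose that $[T]$ is divided into at most $K$ fixed, unknown intervals, and that the features within each interval are exchangeable. There is an oracle-efficient predictor, given $T$, $R$ and $K$, with
\[
\E\,\reg(\Phi\mid\x^T)\le CL\sqrt K\big(R+\sqrt{T\log T}\big).
\]
\end{proposition}
\begin{proof}
For every interval of $[T]$, of length $m$ say, run the predictor of Theorem~\ref{thm:main}(a) on that interval, with horizon $m$ and parameter $R_m=\min\{m,2R\sqrt{m/T}\}$. This parameter is admissible by Fact~\ref{fact:scale}. Let the copy predict $0$ outside its interval.

Combine these at most $T^2$ experts by the fixed-share algorithm \citep[see also \citealp{cl06}, Section 5.2]{hw98}, and predict the weighted average. In each round the losses lie in an interval of length $L$. So, on every realization, fixed share has regret $O(L\sqrt{KT\log T})$ against every sequence of experts with fewer than $K$ switches.

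Compare with the sequence that follows the copies of the true intervals, whose lengths we call $T_i$. Each of these copies faces exchangeable features and a randomized clairvoyant adversary. Their expected regrets therefore sum to at most $CL\sum_iR_{T_i}\le CLR\sqrt K$, by the Cauchy--Schwarz inequality.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Aden-Ali et~al.(2023)]{acsz23}
I.~Aden-Ali, Y.~Cherapanamjeri, A.~Shetty, and N.~Zhivotovskiy. Optimal PAC bounds without uniform convergence. In \emph{FOCS}, 2023. arXiv:2304.09167.

\bibitem[Auer(2002)]{auer02}
P.~Auer. Using confidence bounds for exploitation-exploration trade-offs. \emph{Journal of Machine Learning Research}, 3, 2002.

\bibitem[Block et~al.(2022)]{bdgr22}
A.~Block, Y.~Dagan, N.~Golowich, and A.~Rakhlin. Smoothed online learning is as easy as statistical learning. In \emph{COLT}, 2022.

\bibitem[Buzaglo and Hazan(2026)]{bh26}
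G.~Buzaglo and E.~Hazan. Oracle-efficient online classification with stochastic inputs and adversarial outputs. arXiv:2609.33760, 2026.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{cl06}
N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem[Cesa-Bianchi and Shamir(2011)]{cs11}
N.~Cesa-Bianchi and O.~Shamir. Efficient online learning via randomized rounding. In \emph{NeurIPS}, 2011.

\bibitem[Herbster and Warmuth(1998)]{hw98}
M.~Herbster and M.~K. Warmuth. Tracking the best expert. \emph{Machine Learning}, 32, 1998.

\bibitem[Lazaric and Munos(2012)]{lm12}
A.~Lazaric and R.~Munos. Learning with stochastic inputs and adversarial outputs. \emph{Journal of Computer and System Sciences}, 78, 2012.

\bibitem[Littlestone and Warmuth(1986)]{lw86}
N.~Littlestone and M.~K. Warmuth. Relating data compression and learnability. Manuscript, 1986.

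\bibitem[Okoroafor(2026)]{oko26}
P.~Okoroafor. The sample complexity of multicalibration with an ERM oracle. arXiv:2610.14363, 2026.

\bibitem[Okoroafor et~al.(2026)]{okk26}
P.~Okoroafor, R.~Kleinberg, and M.~P. Kim. Oracle-efficient hybrid learning with constrained adversaries. In \emph{ICLR}, 2026. arXiv:2603.04546.

\bibitem[Rakhlin et~al.(2012)]{rss12}
A.~Rakhlin, O.~Shamir, and K.~Sridharan. Relax and randomize: From value to algorithms. In \emph{NeurIPS}, 2012.

\bibitem[Szarek(1976)]{sza76}
S.~J. Szarek. On the best constants in the Khinchin inequality. \emph{Studia Mathematica}, 58, 1976.

\bibitem[Voitovych et~al.(2026)]{vbrs26}
S.~Voitovych, A.~Block, A.~Rakhlin, and A.~Shetty. Oracle-efficient and parameter-free agnostic smoothed online learning. arXiv:2610.10499, 2026.

\bibitem[Wainwright(2019)]{wain19}
M.~J. Wainwright. \emph{High-Dimensional Statistics: A Non-Asymptotic Viewpoint}. Cambridge University Press, 2019.

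\bibitem[Wu et~al.(2022)]{whgs22}
C.~Wu, M.~Heidari, A.~Grama, and W.~Szpankowski. Expected worst case regret via stochastic sequential covering. arXiv:2209.04417, 2022.

\bibitem[Wu et~al.(2024)]{wss24}
C.~Wu, J.~Sima, and W.~Szpankowski. Oracle-efficient hybrid online learning with unknown distribution. In \emph{COLT}, 2024. arXiv:2401.15520.

\bibitem[Wu and Szpankowski(2026)]{ws26}
C.~Wu and W.~Szpankowski. Tight stochastic sequential covers for general VC classes with unknown i.i.d.\ features. arXiv:2611.00788, 2026.

\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:ftpl}}\label{app:ftpl}

We pass to the signs $f=2h-1$ and $Y_t=2y_t-1$. Let $\lambda=\log T$, $j=\lceil\sqrt T\rceil$ and $m=\lceil\sqrt T\lambda^2\rceil$. Let $P$ be the largest odd integer not exceeding $\sqrt T/\lambda^4$.

\paragraph{The class.} Let $\mathcal A$ be the family of $j$-element subsets of $[T^3]$. A feature $\x=(u,c)$ is uniform on $[T^3]\times\{\pm1\}^{\mathcal A}$, and we call $u$ its identifier. For $A\in\mathcal A$ and $b\in\{\pm1\}^A$, let
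\[
f_{A,b}(u,c)=\begin{cases}b(u)&\text{if }u\in A,\\ c(A)&\text{otherwise.}\end{cases}
\]
Then $\log|\cH|\le j\log(2T^3)$. The identifiers $u_1,\dots,u_T$ are distinct except with probability at most $1/T$. On the exceptional event, which affects the expected regret by at most $1$, set all labels to $+1$. From now on we condition on a sequence of distinct identifiers.

\paragraph{The labels.} After the first $T_0=\lfloor T/2\rfloor$ rounds, place $P$ consecutive phases. Each has $m$ opening rounds, $j$ middle rounds and $m$ closing rounds. The phases fit when $T$ is large. Let $A_i\in\mathcal A$ be the set of identifiers of the middle rounds of phase $i$. The labels are as follows.
\begin{itemize}
\item In the first $T_0$ rounds, $Y_t=\mathrm{sign}\big(\sum_{i\le P}c_t(A_i)\big)$.
\item In the opening rounds of phase $i$, $Y_t=c_t(A_i)$. In its closing rounds, $Y_t=-c_t(A_i)$.
\item In all other rounds, $Y_t=1$.
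\end{itemize}

\paragraph{A lower bound on the regret.} The labels do not depend on the perturbations. So the expected regret is unchanged if we use a single sequence $G_{t,s}=G_s$ in all rounds. Put $W_s=Y_s+\sigma G_s$ and $M_t=\max_f\sum_{s\le t}W_sf(\x_s)$. The hypothesis $f_t$ played in round $t$ attains $M_{t-1}$. Hence
\[
D_t:=M_t-M_{t-1}-W_tf_t(\x_t)\ge0 .
\]
Since $\E[G_tf_t(\x_t)]=0$, we have $\E\sum_tY_tf_t(\x_t)=\E M_T-\sum_t\E D_t$. The Gaussian maximal inequality gives $\E M_T\le\E\max_f\sum_tY_tf(\x_t)+\sigma\sqrt{2T\log|\cH|}$. Twice the expected regret is therefore
\begin{equation}\label{eq:ftpl}
\E\Big[\max_f\sum_tY_tf(\x_t)-\sum_tY_tf_t(\x_t)\Big]\ge\sum_t\E D_t-O(T^{3/4}\lambda^{3/2}).
\end{equation}

\paragraph{The leader in a middle round.} Fix a middle round $t$ of phase $i$, and let $S(A)=\sum_{s<t}W_sc_s(A)$. Given the identifiers, $Y_s$ is a function of $c_s$. So the summands of $S(A)$ are independent, and after centering they are sub-Gaussian with parameter $O(\sigma)$.

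If $A\notin\{A_1,\dots,A_P\}$, then $\E S(A)=0$. The opening and closing rounds of a completed phase cancel in expectation, so
\[
\E S(A_{i'})=\gamma T_0+m\,1\{i'=i\},\qquad\text{where }\gamma=\frac{\E|\epsilon_1+\dots+\epsilon_P|}{P}\ge\frac1{\sqrt{2P}}
\]
by Khintchine's inequality. In particular, $\gamma T_0=\Omega(T^{3/4}\lambda^2)$. Since $\sigma\le\lambda$, sub-Gaussian tails and union bounds show that the following hold together with probability at least $1/2$:
\begin{gather*}
\max_{A\in\mathcal A}|S(A)-\E S(A)|\le CT^{3/4}\lambda^{3/2},\\
\max_{i'\le P}|S(A_{i'})-\E S(A_{i'})|\le C\sqrt T\lambda^{3/2},\qquad
\max_{s<t}|W_s|\le C\lambda^{3/2}.
\end{gather*}
This event is independent of $G_t$. On it, the score $\sum_{s<t}W_sf_{A,b}(\x_s)$ differs from $S(A)$ by at most $2j\max_{s<t}|W_s|=O(\sqrt T\lambda^{3/2})$, because the identifiers are distinct. Now $\sqrt T\lambda^{3/2}=o(m)$ and $T^{3/4}\lambda^{3/2}=o(\gamma T_0)$. So for large $T$, every maximizer of the score has the form $f_{A_i,b}$.

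The identifier $u_t$ lies in $A_i$ and has not appeared before. Flipping $b(u_t)$ therefore leaves the score unchanged and flips the value at $\x_t$. On the event above, this gives $M_t\ge M_{t-1}+|W_t|$. Integrating over $G_t$,
\[
\E D_t\ge\tfrac12\big(\E|1+\sigma G_t|-1\big)\ge\tfrac12\big(\E|1+G_t|-1\big),
\]
which is a positive constant. There are $Pj=\Omega(T/\lambda^4)$ middle rounds, so (\ref{eq:ftpl}) completes the proof.\qed

\section{Omitted Proofs}\label{app:omitted}

\begin{proof}[Proof of Fact~\ref{fact:scale}]
By Jensen's inequality, $\Rad_m(\cH)$ is nondecreasing in $m$. For $1\le m\le T$, let $k=\lfloor T/m\rfloor\ge T/(2m)$, and repeat each of $m$ given points $k$ times. The sum of the signs attached to one point is distributed as an independent uniform sign times $|\epsilon_1+\dots+\epsilon_k|$. This magnitude has mean at least $\sqrt{k/2}$, by Khintchine's inequality \citep{sza76}. Applying Jensen's inequality to the magnitudes gives
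\[
\Rad_T(\cH)\ge\Rad_{km}(\cH)\ge\sqrt{k/2}\,\Rad_m(\cH)\ge\tfrac12\sqrt{T/m}\,\Rad_m(\cH).
\]
This is the first claim. For the second, condition on the set of nonzero $\xi_i$. Its size $N$ has mean $\theta m$, so the expectation is at most $\rho\,\E\sqrt N\le\rho\sqrt{\theta m}$.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:test}]
The test averages $s_k$ independent variables in $[0,1]$ with mean $\phi$. If $\phi\le\tau_k$, the multiplicative Chernoff bound shows that the average exceeds $2\tau_k$ with probability at most $e^{-s_k\tau_k/3}\le\beta_k^{-8}\le10^{-8}$.

Now let $\phi=r\tau_k$ with $r>4$. Acceptance requires an average of at most $\phi/2$, which has probability at most $e^{-s_k\phi/8}\le\beta_k^{-3r}$. Since $r\le\beta_k^r$, we get $\phi\Pr[\text{accept}]\le\tau_k\beta_k^{-2r}\le\tau_k/\beta_k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $y_t=(1+\epsilon_t)/2$, for uniform signs that are independent of each other and of the features. Then $|v-y_t|=\frac12-\epsilon_t(v-\frac12)$ for $v\in[0,1]$. So every predictor has expected regret $\E\sup_h\sum_t\epsilon_th(\x_t)$. Fix $\w^T\in\cX^T$. Letting $\x^T$ be a uniformly random ordering of $\w^T$, and taking the supremum over $\w^T$, proves the first claim.

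For the second, let $\x_t=\w_{i_t}$ for independent uniform indices $i_t\in[T]$. Let $\chi_i$ indicate that the index $i$ is drawn exactly once, so that $\E\chi_i=(1-1/T)^{T-1}\ge1/e$. We use Jensen's inequality twice, first to drop the rounds with repeated indices and then to average the $\chi_i$. With fresh uniform signs $\epsilon_i'$,
\[
\E\sup_h\sum_t\epsilon_th(\x_t)\ge\E\sup_h\sum_i\chi_i\epsilon'_ih(\w_i)\ge\frac1e\,\E\sup_h\sum_i\epsilon'_ih(\w_i).
\]
Taking the supremum over $\w^T$ finishes the proof.
\end{proof}

\end{document}
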